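# A Chvátal Rank Dichotomy for Precedence Constraints with a Fixed Knapsack Constraint

Claude

*Autonomous unpublished manuscript*

## Abstract

Precedence constraints alone define an integral polytope, but one additional knapsack constraint can destroy integrality. This paper measures the loss by the Chvátal rank of the linear relaxation. For every fixed knapsack constraint in which each item fits by itself, the worst rank over partial orders on at most $n$ vertices is either at most 1 or $\Theta(n^2)$, the largest order possible in the unit cube. The first alternative holds exactly when the minimal overweight sets of items are pairs with a common item. The second holds already for $x_1+x_2+x_3\le 1$. We also classify Boyd's constraint that at most $K$ of the $h$ maximal vertices be chosen, with his disjointness assumption removed. For fixed $1\le K<h$, the worst rank is at most 8 if $h\le 3$ or $K=h-1$, and is $\Theta(n^2)$ otherwise. The lower bounds persist after adding all valid inequalities with integer coefficients of absolute value at most $2^{n/200}$.

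## 1 Introduction

Many integer programs consist of precedence constraints $x_j\le x_i$ on binary variables together with one capacity constraint. Without the capacity constraint the linear relaxation has integer vertices. It is therefore natural to hope that, with it, the relaxation $P^{LP}$ remains close to the convex hull $P$ of feasible integer points, especially when the constraint is short and its coefficients are small.

Boyd [1988] confirmed this hope in a basic case. Suppose that the constraint allows at most $K$ of the $h$ maximal vertices of the partial order, and that no vertex lies below two maximal vertices. His Theorem 2 states that then $P=P^{LP}$, and his $K$-cover and 1-configuration facets are derived from it. He relaxed the disjointness assumption by means of rooted facets. Further facets were found by Park and Park [1997], van de Leensel, van Hoesel, and van de Klundert [1999], and Boland et al. [2012].

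The purpose of this paper is to determine how far such a theorem can extend to arbitrary partial orders. Distance from integrality is measured by the Chvátal rank, the number of rounds of Chvátal–Gomory cuts that lead from $P^{LP}$ to $P$. For fixed $h$ and $K$, eight rounds suffice if $h\le3$ or $K=h-1$. In every other case some partial orders on $n$ vertices require $\Omega(n^2)$ rounds. For an arbitrary fixed knapsack constraint in which each item fits, the division is sharper still: either one round suffices for every partial order, or some partial orders require $\Omega(n^2)$ rounds.

No polytope in the unit cube has rank of larger order. Eisenbrand and Schulz [2003] proved an upper bound of $O(n^2\log n)$, which Del Pia [2026] improved to $O(n^2)$. The lower bounds of Chvátal, Cook, and Hartmann [1989] for standard combinatorial relaxations do not exceed the dimension. Quadratic rank was first attained by Rothvoß and Sanità [2017], whose work is the closest to ours. Their polytope is the convex hull of one fractional point and the integer points of a knapsack with exponentially large weights. Our basic example has $O(n)$ constraints with coefficients $0,\pm1$, and it becomes totally unimodular when the single row $x_1+x_2+x_3\le1$ is deleted. As in their work, the existence of the example is proved by counting.

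Section 2 collects notation and known facts. Section 3 states the problem and treats the cases of bounded rank. Section 4 contains the construction and the lower bound, and Section 5 derives the two classifications. Section 6 shows that adding Boyd's facets leaves the rank quadratic.

## 2 Background and Notation

Let $(V,\preceq)$ be a finite partially ordered set, whose elements are called vertices. Its set of maximal vertices is $H(V)$, and $\ell(i)=\{j:j\preceq i\}$. An *ideal* is a set containing $\ell(i)$ whenever it contains $i$. The order has *height two* if its longest chain has two vertices. We write $x^S$ for the incidence vector of $S$ and $c(S)$ for $\sum_{i\in S}c_i$.

The polytope
$$O(V)=\{x\in[0,1]^V: x_j\le x_i \text{ whenever } i\preceq j\}$$
is the convex hull of the incidence vectors of ideals. Given a nonempty face of $O(V)$, consider the vertices $i$ for which $x_i$ is not constant on it. Group them into *classes*, placing $i$ and $j$ together if $x_i=x_j$ throughout the face. The affine hull of a face is defined by equations $x_i=0$, $x_i=1$, and $x_i=x_j$. Its direction space is therefore spanned by the incidence vectors of the classes.

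The *Chvátal closure* of a rational polytope $R\subseteq\mathbb R^n$ is
$$R^{(1)}=\{x: cx\le\lfloor \max_{y\in R}cy\rfloor \text{ for all } c\in\mathbb Z^n\},$$
and its defining inequalities are called *cuts*. The closure of the empty set is empty. Put $R^{(0)}=R$ and $R^{(k+1)}=(R^{(k)})^{(1)}$. The *rank* of $R$ is the least $k$ for which $R^{(k)}$ is the convex hull of the integer points of $R$. Three known facts will be used.

- **(F1)** $R^{(k)}$ is a rational polytope, and $E^{(k)}=R^{(k)}\cap E$ for every face $E$ of $R$ (Schrijver [1986, Section 23.1]).
- **(F2)** If $R\subseteq[0,1]^n$ has no integer point, then $R^{(n)}=\emptyset$ (Bockmayr et al. [1999]).
- **(F3)** Every $R\subseteq[0,1]^n$ has rank at most $Cn^2$, for an absolute constant $C$ (Del Pia [2026]).

## 3 The Problem

An instance of the precedence-constrained knapsack problem consists of a partial order $(V,\preceq)$, a set $A\subseteq V$ of *items*, and a constraint
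$$\sum_{i\in A}a_ix_i\le\alpha \tag{1}$$
with rational data and $0<a_i\le\alpha$. Vertices outside $A$ have weight zero. Let $P^{LP}$ be the set of points of $O(V)$ satisfying (1), and let $P$ be the convex hull of its integer points. Following Boyd, we assume $a(\ell(i))\le\alpha$ for all $i$. Then $P$ is full-dimensional by his Proposition 1.

**The Rank Problem:** With the constraint (1) held fixed, determine the largest rank of $P^{LP}$ over partial orders on at most $n$ vertices.

A *circuit* is a minimal set $C\subseteq A$ with $a(C)>\alpha$. Circuits depend only on (1), and each has at least two items. The answer turns on the following property.

**Property 1** *Either there are no circuits, or all circuits are pairs and some item belongs to all of them.*

We also consider the problem in which the items are required to be exactly the maximal vertices, with constraint
$$x(H(V))\le K,\qquad 1\le K<h=|H(V)|. \tag{2}$$
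Here $K$ is an integer. Boyd's Theorem 2 states that $P=P^{LP}$ for (2) under the following assumption, which is also his Property 2.

**Property 2** *The ideals $\ell(i)$, $i\in H(V)$, are pairwise disjoint.*

We begin with three cases of bounded rank, none of which assumes Property 2. The first uses path inequalities in the spirit of Gerards and Schrijver [1986].

**Proposition 1** *If (1) satisfies Property 1, then $P^{LP}$ has rank at most 1 for every partial order.*

**Proof:** If there is no circuit, then $P^{LP}=O(V)$. Otherwise let the circuits be $\{p,q\}$ for $q\in\Gamma$. Then $P$ contains the faces
$$O^0=\{x\in O(V):x_p=0\},\qquad O^1=\{x\in O(V):x_q=0 \text{ for all } q\in\Gamma\}.$$
For a walk $\pi$ from $i$ to $j$ whose consecutive vertices are comparable, let $\delta_\pi(x)$ be the sum of $x_u-x_v$ over its steps from $u$ to $v$ with $u\prec v$. On $O(V)$ we have $\delta_\pi(x)\ge\max(0,x_i-x_j)$. If $\pi$ leads from $p$ to $q\in\Gamma$, then on $P^{LP}$
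$$x_p-\delta_\pi(x)\le\min(x_p,x_q)<1.$$
Hence $x_p\le\delta_\pi(x)$ is a cut. For every $q\in\Gamma$, so is $x_p+x_q\le1$.

Let $x\in O(V)$ satisfy these cuts, and put $\lambda=x_p$. Let $d_i$ be the minimum of $\delta_\pi(x)$ over walks from $i$ to $\Gamma$, or $\infty$ if there are none. Set $f_i=\min(\lambda,x_i,d_i)$.

For $i\prec j$ we have $d_j\le d_i\le d_j+x_i-x_j$, and so $0\le f_i-f_j\le x_i-x_j$. Since $0\le f\le\lambda$ and $f$ vanishes on $\Gamma$, it follows that $f\in\lambda O^1$. The cuts give $f_p=\lambda$ and $d_i\ge x_i-(1-\lambda)$, and therefore $x-f\in(1-\lambda)O^0$. Thus $x\in P$. □

**Proposition 2** *For the constraint (2) with $K=h-1$, the rank of $P^{LP}$ is at most 1.*

**Proof:** The only infeasible ideal is $V$. Let $cx\le\beta$ be a facet of $P$. If $c(V)\le\beta$, it is valid for $O(V)$. Otherwise scale it so that $c(V)=\beta+1$.

Every nonempty complement $F$ of an ideal now satisfies $c(F)\ge1$. Call $F$ *tight* if equality holds. The incidence vectors of tight sets span $\mathbb R^V$, because the inequality is a facet. If two tight sets $F,G$ meet, then $c(F\cap G)+c(F\cup G)=2$, so $F\cap G$ is tight. Each vertex $i$ therefore lies in a smallest tight set $F_i$.

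If $j\in F_i-\{i\}$, then $F_j\subseteq F_i$. The inclusion is proper, since otherwise $i$ and $j$ would lie in the same tight sets, contrary to the spanning property. Induction on $|F_i|$ shows that $c_i=1-c(F_i-\{i\})$ is an integer. Hence $\beta$ is an integer too. The only point of $O(V)$ with $cx\ge\beta+1$ is $x^V\notin P^{LP}$, so $cx\le\beta$ is a cut. □

**Proposition 3** *For the constraint (2) with $h=3$ and $K=1$, the rank of $P^{LP}$ is at most 8.*

**Proof:** Write $H(V)=\{s_1,s_2,s_3\}$ and $Y=V-H(V)$. Let $D$ be the ideal of vertices lying below at least two maximal vertices. Let $cx\le\beta$ be a facet of $P$.

The order on $V-D$ satisfies Property 2, and adding $D$ to any of its feasible ideals gives a feasible ideal of $V$. By Boyd's Theorem 2, every point of $P^{LP}$ agrees outside $D$ with a point of $P$. Thus
$$cx\le\beta+\sum_{i\in D}|c_i| \quad\text{on } P^{LP}. \tag{3}$$
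We may assume that $c$ does not vanish on $D$. We show that it can be scaled to an integer vector for which the sum in (3) is at most 2.

Let $O_0$ be the face of $O(V)$ on which all three $x_{s_t}$ vanish. For $t=1,2,3$, let $O_t$ be the face on which $x_{s_t}=1$ and the other two vanish. Let $G_t$ be the face of $O_t$ maximizing $c$, and let $\mathcal C$ be the set of all classes of $G_0,\dots,G_3$. Every $C\in\mathcal C$ lies in $Y$ and has $c(C)=0$.

Suppose $b\in\mathbb R^Y$ satisfies $b(C)=0$ for all $C\in\mathcal C$. Then $bx$ has a constant value $\beta_t$ on each $G_t$. Every vertex of the facet lies in some $G_t$, and hence satisfies
$$bx+\sum_{t=1}^3(\beta_0-\beta_t)x_{s_t}=\beta_0.$$
This equation must be a multiple of $cx=\beta$, so $b$ is a multiple of the restriction $c_Y$. Scale $c$ so that $c_Y$ has relatively prime integer entries. Taking $b=c_Y$ shows that $c$ and $\beta$ are integral.

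Next we show that a class $C_0$ of $G_0$ and a class $C_t$ of $G_t$ coincide if they share a vertex $i$. Identify ideals with their incidence vectors. For ideals $S\in G_0$ and $T\in G_t$, the equation $c(S\cap T)+c(S\cup T)=c(S)+c(T)$ gives $S\cap T\in G_0$ and $S\cup T\in G_t$. Fixing $S$ with $i\in S$ shows that every $T\in G_t$ contains all or none of $C_0$, so $C_0\subseteq C_t$. Fixing $T$ with $i\notin T$ shows that every $S\in G_0$ contains all or none of $C_t$, so $C_t\subseteq C_0$.

A vertex below $s_t$ lies in no class of $G_t$. Consequently each vertex of $Y$ lies in at most two members of $\mathcal C$, and each vertex of $D$ in at most one.

Give each $i\in Y$ exactly $|c_i|$ tokens bearing the sign of $c_i$. Within each $C\in\mathcal C$, match the positive tokens to the negative ones. The union of these matchings has maximum degree at most two, and tokens from $D$ have degree at most one. The component of a token from $D$ is thus a path, possibly trivial, containing at most two tokens from $D$. Its signed token counts form a nonzero integer vector $b$ with $b(C)=0$ for all $C\in\mathcal C$. This vector is an integer multiple of $c_Y$, and so $\sum_{i\in D}|c_i|\le2$.

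It remains to lower the right-hand side of (3), which we do as in Bockmayr et al. [1999]. Suppose $cx\le\beta+j$ holds on $R=(P^{LP})^{(k)}$ for an integer $j\ge1$, and let $E$ be the face on which equality holds. A point of $P^{LP}$ that is integral on $H(V)$ belongs to $P$. The projection of $E$ onto these three coordinates therefore has no integer point. Cuts for a projection are cuts for the original polytope, so (F2) gives $E^{(3)}=\emptyset$. By (F1), $cx<\beta+j$ on $R^{(3)}$, and hence $cx\le\beta+j-1$ on $R^{(4)}$. Two such steps complete the proof. □

## 4 Halving Chains

This section constructs the partial order used in all the lower bounds. It contains two chains of gadgets, along each of which the coefficients of a facet are forced to halve $m$ times. One further gadget prescribes the ratio of the two leading coefficients. An integer vector can nearly obey the halving rules only if its leading coefficients have sparse signed binary expansions. The ratio will be chosen so that no two such numbers in a long range come close to it.

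Fix $m\ge32$ and a set $\Theta\subseteq\{0,\dots,m-1\}$, and put $\theta=\sum_{i\in\Theta}2^{-i-1}$. The *first chain* has vertices $v_{i,j}$ for $0\le i<m$ and $0\le j\le7$, together with $v_{m,0}$. The *second chain* has vertices $v'_{i,j}$ with the same indices. Let $W$ be the set of all these vertices. A vertex of $W$ is *upper* if $j$ is even and *lower* if $j$ is odd. Write $r=v_{0,0}$.

Each stage $i<m$ of each chain has eight *blocks*, and each block has a color and a level. In the table, $j$ stands for the vertex with index $(i,j)$, and $0^+$ for the vertex with index $(i+1,0)$.

| Block | Color | Level in first chain | Level in second chain |
|---|---|---|---|
| $\{0,1,7\}$ | 1 | 2 | 1 |
| $\{3,4\}$ | 1 | 2 | 1 |
| $\{1,2\}$ | 2 | 2 | 2 |
| $\{4,5\}$ | 2 | 1 | 1 |
| $\{6,7\}$ | 2 | 1 | 1 |
| $\{2,3\}$ | 3 | 1 | 3 |
| $\{5,0^+\}$ | 3 | 1 | 3 |
| $\{1,6\}$ | 3 | 2 | 4 |

There is one more block, the *tie*
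$$B^*=\{v'_{0,0}\}\cup\{v_{i,7}:i\in\Theta\},$$
of color 3 and level 3. Every block has exactly one upper vertex, every vertex of $W$ lies in some block, and blocks of the same color are disjoint. A vertex of $W$ *misses* color $t$ if it lies in no block of that color.

Let $V_m=W\cup\{s_1,s_2,s_3,z_1,z_2,z_3\}$, with the following relations:

- each lower vertex of a block precedes the upper vertex of that block;
- $l\prec s_t$ if the lower vertex $l$ misses color $t$;
- $z_t\prec u$ if the upper vertex $u$ misses color $t$;
- $z_t\prec s_{t'}$ if $t\ne t'$.

This is a partial order of height two with $16m+8$ vertices and $O(m)$ relations. Define
$$Q=\{x\in O(V_m): x_{s_1}+x_{s_2}+x_{s_3}=1,\ \ x_{s_t}+x_{z_t}=1 \text{ for } t=1,2,3\},$$
$$X_t=\{x\in O(V_m):x_{s_t}=1,\ x_{z_t}=0\}.$$
On $X_t$ we have $x_{s_{t'}}=0$ and $x_{z_{t'}}=1$ for $t'\neq t$. Thus $X_t$ is an integral polytope contained in $Q$. The vertices missing color $t$ are also fixed on $X_t$, the lower ones at 1 and the upper ones at 0.

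Let $y^t$ take all these fixed values, and on each block of color $t$ let it equal the level of the block divided by 5. Put $\bar x=(y^1+y^2+y^3)/3$, and let $e_r$ be the unit vector of $r$.

**Lemma 1**

*(a) If $|\eta_B|\le1/10$ for every block $B$ of color $t$, then $y^t+\sum_B\eta_Bx^B\in X_t$, the sum being over these blocks.*

*(b) If $0<\varepsilon\le4/15$, then $\bar x+\varepsilon e_r$ lies in $Q$ but not in $\operatorname{conv}(X_1\cup X_2\cup X_3)$.*

**Proof:** For (a), the bounds and the relations involving an $s$ or a $z$ are immediate. Consider a lower vertex $l$ and an upper vertex $u$ of a common block. If that block has color $t$, their values agree. If either vertex misses color $t$, then $x_l=1$ or $x_u=0$.

In the remaining cases $l$ and $u$ lie in different blocks of color $t$. It suffices that the block of $l$ have the higher level. The complete list is as follows.

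| $(l,u)$ | $t$ | Block of $l$ | Block of $u$ | Levels |
|---|---|---|---|---|
| $(1,0)$ | 3 | $\{1,6\}$ | previous $\{5,0^+\}$, or $B^*$ | $2>1$ or $4>3$ |
| $(1,2)$ | 3 | $\{1,6\}$ | $\{2,3\}$ | $2>1$ or $4>3$ |
| $(1,6)$ | 2 | $\{1,2\}$ | $\{6,7\}$ | $2>1$ |
| $(v_{i,7},v_{i,0})$, $i\in\Theta$, $i>0$ | 3 | $B^*$ | previous $\{5,0^+\}$ | $3>1$ |
| $(v_{i,7},v_{i,6})$, $i\in\Theta$ | 3 | $B^*$ | $\{1,6\}$ | $3>2$ |
| $(v_{i,7},v'_{0,0})$, $i\in\Theta$ | 1 | $\{0,1,7\}$, first chain | $\{0,1,7\}$, second chain | $2>1$ |

For (b), note that $\bar x\in Q$ and $\bar x_r=2/15$. The vertices below $r$ are $v_{0,1},v_{0,7},z_2,z_3$, and $\bar x$ is at least $6/15$ on each. Hence $\bar x+\varepsilon e_r\in Q$.

Define a vector $w$, zero outside $W$, by
$$w(v_{i,0})=2^{-i},\qquad w(v_{i,j})=(-1)^j2^{-i-1}\ \ (1\le j\le7),\qquad w(v'_{i,j})=\theta\,w(v_{i,j}).$$
Then $w(B)=0$ for every block. If $u$ is the upper vertex of $B$, then on $O(V_m)$
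$$\sum_{v\in B}w_vx_v=\sum_{l\in B-\{u\}}|w_l|(x_u-x_l)\le0.$$
At $y^t$ equality holds for all blocks of color $t$, and all coordinates outside these blocks are fixed on $X_t$. Hence $y^t$ maximizes $w$ on $X_t$.

A point of $\operatorname{conv}(X_1\cup X_2\cup X_3)$ with $x_{s_1}=x_{s_2}=x_{s_3}=1/3$ is the average of one point from each $X_t$. It therefore satisfies $wx\le w\bar x$. The point $\bar x+\varepsilon e_r$ violates this inequality. □

For an integer vector $c$ indexed by a set containing $W$, define its *defect* by
$$N(c)=\sum_{\text{blocks }B}|c(B)|.$$

**Lemma 2** *For at least half of the sets $\Theta$, every integer vector $c$ satisfies the following.*

*(a) If $N(c)=0$, then $2^m$ divides $c_r$.*

*(b) If $N(c)\le m/200$ and $c_r\ge2^{m/2}$, then $c_r\ge2^m$.*

**Proof:** Write $N=N(c)$. Consider stage $i$ of the first chain, and let $N_i$ be the contribution of its eight blocks to $N$. With brackets denoting the sum of $c$ over a block,
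$$c_1+c_{0^+}=[1,2]-[2,3]+[3,4]-[4,5]+[5,0^+],$$
$$c_7+c_{0^+}=(c_1+c_{0^+})+[6,7]-[1,6],$$
$$c_0-2c_{0^+}=[0,1,7]-(c_1+c_{0^+})-(c_7+c_{0^+}).$$
Put $u_i=c(v_{i,0})$ and $d_i=u_i-2u_{i+1}$. The identities give $|c(v_{i,7})+u_{i+1}|\le N_i$ and $|d_i|\le2N_i$. In particular,
$$u_0\equiv\sum_{i<m}2^id_i \pmod{2^m},\qquad \sum_{i<m}|d_i|\le2N. \tag{4}$$
Since $u_0=c_r$, this proves (a) for every $\Theta$. The second chain gives a representation of the form (4) for $u'_0=c(v'_{0,0})$.

From $u_k=2^{-k}u_0-\sum_{i<k}2^{i-k}d_i$ we obtain $\sum_{k=1}^m|u_k-2^{-k}u_0|\le2N$. Moreover,
$$u'_0-\theta u_0=c(B^*)-\sum_{i\in\Theta}\big(c(v_{i,7})+u_{i+1}\big)+\sum_{i\in\Theta}\big(u_{i+1}-2^{-i-1}u_0\big).$$
It follows that
$$|u'_0-\theta u_0|\le3N. \tag{5}$$

Call a residue modulo $2^m$ *sparse* if it equals $\sum_{i<m}2^id_i$ for an integer vector $d$ with $\|d\|_1\le m/100$. This notion does not depend on $\Theta$. The number of sparse residues is at most
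$$64^{m/100}\sum_{d\in\mathbb Z^m}64^{-\|d\|_1}=64^{m/100}(65/63)^m\le2^{m/8}.$$

Suppose (b) fails for $\Theta$ and $c$. Then $2^{m/2}\le u_0<2^m$, and $|u'_0|<2^{m+1}$ by (5). Both numbers have sparse residues by (4). There are at most $4\cdot2^{m/4}$ such pairs $(u_0,u'_0)$.

For each pair, (5) confines $\theta$ to an interval of length at most $(3m/100)2^{-m/2}$. This interval contains at most $m2^{m/2}$ multiples of $2^{-m}$. Different sets $\Theta$ give different multiples, so (b) fails for at most $4m2^{3m/4}$ sets. For $m\ge32$ this is at most $2^{m-1}$. □

From now on $\Theta$ is chosen as in Lemma 2. The next definition allows several knapsack constraints to be treated at once.

Consider an instance whose partial order $V$ contains $V_m$ as an induced suborder. Let $\varphi:\mathbb R^{V_m}\to\mathbb R^V$ retain the coordinates in $V_m$. To each new vertex, let it assign the constant 0, the constant 1, or a copy of the coordinate of some $s_t$ or $z_t$ comparable with that vertex. The instance is a *host* of $V_m$ if $\varphi$ can be chosen so that:

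- **(H1)** $\varphi(Q)\subseteq P^{LP}$;
- **(H2)** either all 0/1 vectors $x$ with $\varphi(x)\in P$ satisfy $\sum_tx_{s_t}\le1$, or all of them satisfy $\sum_tx_{z_t}\le2$.

The basic host is $V_m$ itself with the constraint $x_{s_1}+x_{s_2}+x_{s_3}\le1$. For any host, put
$$y(\varepsilon)=\varphi(\bar x+\varepsilon e_r)=\varphi(\bar x)+\varepsilon e_r,\qquad \varepsilon_0=2^{-m/2}/30.$$
By Lemma 1(b) and (H1), $y(\varepsilon_0)\in P^{LP}$.

The proof below follows a point along a segment through successive closures, a method of Chvátal, Cook, and Hartmann [1989]. The idea of slowing this motion by making a facet normal hard to approximate is due to Rothvoß and Sanità [2017].

**Theorem 1** *For any host of $V_m$, every rational polytope $R$ with $P\subseteq R\subseteq P^{LP}$ and $y(\varepsilon_0)\in R$ has rank greater than $m^2/18000$. In particular, this holds for $R=P^{LP}$.*

**Proof:** We first show that $y(\varepsilon)\notin P$ for $0<\varepsilon\le\varepsilon_0$. Suppose it is a convex combination, with positive weights, of feasible 0/1 points. Every bound or precedence constraint that is tight at $y(\varepsilon)$ is tight at each of these points. Each therefore has the form $\varphi(x)$ with $x\in O(V_m)$, and the weighted average of the points $x$ is $\bar x+\varepsilon e_r\in Q$.

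In the first case of (H2), averaging shows that each $x$ has exactly one $x_{s_t}$ equal to 1. The precedence relations then give $x_{s_t}+x_{z_t}\ge1$ for all $t$. In the second case, each $x$ has exactly one $x_{z_t}$ equal to 0, and then $x_{s_t}+x_{z_t}\le1$ for all $t$. In either case averaging forces equality. Hence each $x$ lies in some $X_t$, contrary to Lemma 1(b).

Next let $c\in\mathbb Z^V$. Since $X_t$ is integral, (H1) gives $\varphi(X_t)\subseteq P$. Apply Lemma 1(a) with $\eta_B=\operatorname{sign}(c(B))/10$ and average over the three colors. This yields
$$\max_{x\in P}cx\ \ge\ c\,y(0)+N(c)/30. \tag{6}$$

Put $\gamma=m/6000$ and $\varepsilon_k=\varepsilon_0(1+1/\gamma)^{-k}$. For $k\le m^2/18000=\gamma m/3$ we have
$$2^m\varepsilon_k\ \ge\ \frac{(\sqrt2\,e^{-1/3})^m}{30}\ \ge\ \frac{1.01^m}{30}\ \ge\ \gamma. \tag{7}$$
We prove by induction that $y(\varepsilon_k)\in R^{(k)}$ for these $k$, which implies the theorem. The case $k=0$ is an assumption.

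For $k\ge1$, take $c\in\mathbb Z^V$ and let $\beta=\lfloor\max\{cx:x\in R^{(k-1)}\}\rfloor$. We must show that $c\,y(\varepsilon_k)\le\beta$. Since $P$ is integral and lies in $R^{(k-1)}$, we have $\beta\ge\max_{x\in P}cx$. If $\varepsilon_kc_r\le N(c)/30$, then (6) suffices.

Suppose instead that $\varepsilon_kc_r>N(c)/30$, so that $c_r>0$. We claim that $\varepsilon_kc_r\ge\gamma$.

- If $N(c)>m/200$, this is immediate.
- If $1\le N(c)\le m/200$, then $c_r>1/(30\varepsilon_0)=2^{m/2}$. Lemma 2(b) gives $c_r\ge2^m$, and (7) applies.
- If $N(c)=0$, then $c_r\ge2^m$ by Lemma 2(a), and (7) applies again.

Since $\varepsilon_{k-1}-\varepsilon_k=\varepsilon_k/\gamma$, the claim and the induction hypothesis give
$$c\,y(\varepsilon_k)\le c\,y(\varepsilon_{k-1})-1<\beta.\qquad\square$$

Optimization over the basic host is easy, since fixing the three items in each of the four feasible ways leaves only precedence constraints. The large rank therefore does not reflect computational hardness of the instances.

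## 5 Two Classifications

It remains to show that every case not covered in Section 3 admits a host. Throughout this section the constraint is fixed and $n$ tends to infinity.

**Theorem 2** *Fix a constraint (1) with $0<a_i\le\alpha$ for all $i\in A$. The largest rank of $P^{LP}$ over partial orders on at most $n$ vertices is at most 1 if Property 1 holds, and is $\Theta(n^2)$ otherwise. The lower bound is attained by orders of height two with $O(n)$ relations.*

**Proof:** The upper bounds are Proposition 1 and (F3). Suppose Property 1 fails. We identify three items with vertices of $V_m$ and add the other items as isolated vertices.

First suppose that some circuit $C$ has at least three items. Identify three of them with $z_1,z_2,z_3$. Let $\varphi$ assign 1 to the other items of $C$ and 0 to the items outside $C$. For $x\in Q$, the restriction of $\varphi(x)$ to $A$ is a convex combination of the incidence vectors of the sets $C-\{z_t\}$. This gives (H1), and $a(C)>\alpha$ gives the second case of (H2). For $i\in V_m$, the ideal $\ell(i)$ contains at most two of the $z_t$ and no other item, so $a(\ell(i))\le\alpha$.

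Otherwise all circuits are pairs. Let $p$ be a heaviest item. Since Property 1 fails, some circuit $\{q,q'\}$ avoids $p$. Then $\{p,q\}$ and $\{p,q'\}$ are circuits as well. Identify $p,q,q'$ with $s_1,s_2,s_3$, and let $\varphi$ assign 0 to the other items. Each item fits, which gives (H1) and $a(\ell(i))\le\alpha$. No two of the three fit together, which gives the first case of (H2).

In both cases we have a host with $16m+5+|A|$ vertices. Theorem 1, with $m$ as large as $n$ allows, completes the proof. □

The second classification shows what remains of Boyd's Theorem 2 when Property 2 is dropped.

**Theorem 3** *Fix integers $1\le K<h$, and consider the constraint (2) on partial orders with at most $n$ vertices, exactly $h$ of them maximal. The largest rank of $P^{LP}$ is*

*(a) at most 1 if $K=h-1$;*

*(b) at most 8 if $(h,K)=(3,1)$;*

*(c) $\Theta(n^2)$ in all other cases, that is, if $h\ge4$ and $K\le h-2$.*

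**Proof:** The upper bounds are Propositions 2 and 3 and (F3). For the lower bound in (c) we construct hosts. The assumption $a(\ell(i))\le\alpha$ is automatic for (2).

Suppose $K\le h-3$. Add to $V_m$ a vertex $g$ above all upper vertices of $W$, together with $h-4$ isolated vertices. The maximal vertices are $s_1,s_2,s_3,g$ and the isolated ones. Let $\varphi$ assign 1 to $K-1$ of the isolated vertices and 0 to all other new vertices. At $\varphi(x)$, constraint (2) reads $\sum_tx_{s_t}\le1$. Thus (H1) and (H2) hold.

Suppose $K=h-2$. Add a vertex $g$ above all of $V_m$, a vertex $z'_t$ above $z_t$ alone for each $t$, and $h-4$ isolated vertices. The maximal vertices are exactly these $h$ new ones. Let $\varphi$ assign 0 to $g$, assign 1 to the isolated vertices, and copy $x_{z_t}$ to $z'_t$. At $\varphi(x)$, constraint (2) reads $\sum_tx_{z_t}\le2$. Again (H1) and (H2) hold.

Both hosts have at most $16m+8+h$ vertices, and Theorem 1 applies. □

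The construction does not depend on having vertices of weight zero. A cardinality constraint on all variables, which has rank 0 without precedence constraints, also admits a host.

**Corollary 1** *There are partial orders of height two on at most $n$ vertices, and integers $\alpha$, for which the relaxation with constraint $x(V)\le\alpha$ has rank $\Omega(n^2)$.*

**Proof:** Let $n_0=|V_m|$ and $\alpha=2n_0$. For each $t$, add $n_0$ vertices lying below $s_t$ alone, and let $\varphi$ copy $x_{s_t}$ to them. Each $\ell(i)$ has at most $2n_0$ vertices. For $x\in Q$, the coordinates of $\varphi(x)$ sum to $x(V_m)+n_0\le\alpha$, which gives (H1). An ideal containing two of the $s_t$ has more than $2n_0$ vertices, which gives (H2). This host has $4n_0=64m+32$ vertices, and Theorem 1 applies. □

## 6 Lifted and Rooted Facets

One might hope to avoid the lower bounds by strengthening the formulation with known facets before any rounding. The following theorem shows that no family with coefficients of subexponential size achieves this.

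**Theorem 4** *For any host of $V_m$, let $R$ be obtained from $P^{LP}$ by adding every inequality $cx\le\beta$ that is valid for $P$ and has $c$ integral with $\|c\|_\infty\le2^{m/2}$. Then $R$ has rank greater than $m^2/18000$.*

**Proof:** Only finitely many vectors $c$ occur, and the smallest valid $\beta$ for each is an integer. Hence $R$ is a rational polytope. By Theorem 1 it suffices to show that $y(\varepsilon_0)$ satisfies each added inequality.

If $N(c)\ge1$, then $\varepsilon_0c_r\le1/30\le N(c)/30$. If $N(c)=0$, then $c_r=0$ by Lemma 2(a). In both cases (6) gives $c\,y(\varepsilon_0)\le\max_{x\in P}cx\le\beta$. □

In every construction of Section 5 we have $m/2\ge n/200$ for large $n$. The quadratic lower bounds thus survive the addition of all valid inequalities with integer coefficients of absolute value at most $2^{n/200}$. In particular, these polytopes have facets that require exponentially large integer coefficients.

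The added inequalities include all valid inequalities obtained from Boyd's $K$-covers and 1-configurations by rooting and by his Algorithm 1. To see this, call the right-hand side of an inequality plus the absolute values of its negative coefficients its *budget*. The two initial families have integer coefficients and budgets of at most $n$. Rooting moves the right-hand side into a negative coefficient and preserves the budget. Algorithm 1 creates only integer coefficients between 0 and the budget. Every resulting coefficient therefore has absolute value at most $n$. Even with all these facets present, four maximal vertices and $K=1$ can require $\Omega(n^2)$ rounds of cuts.

Lemma 2 shows that at least half of all sets $\Theta$ serve in the construction, but it does not exhibit one. Whether a suitable set can be found deterministically in time polynomial in $m$ is left open.
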